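\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\minH}{\underline{\mathcal{H}}}
\newcommand{\cov}{\underline{\mathsf{coVec}}_T}
\newcommand{\tconv}{\overline{\mathsf{tconv}}}
\newcommand{\Plift}{\mathcal{P}^{\uparrow}}

\title[Incentive compatibility and tropical cells]{Incentive Compatibility and Tropical Cells: A Short Proof for Generic Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Crowell and Tran identifies the incentive compatible outcome functions on a finite, tropically generic type space with the full-dimensional cells of a tropical hyperplane arrangement. We prove it from the definitions by a one-paragraph induction: find a type that is not indifferent, remove it, and average two prices. No cycles, determinants, duality or triangulations are needed. The theorem was originally stated for compact type spaces. We show that, with at least two outcomes, it fails on every infinite compact generic type space, and that on all compact generic type spaces the full-dimensional cells correspond exactly to the continuous incentive compatible outcome functions.

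\vskip .1in
\noindent{\bf Keywords:} Mechanism Design, Incentive Compatibility, Tropical Hyperplane Arrangements, Covectors, General Position.
\end{abstract}
\maketitle

\section{Introduction}

An agent privately knows the values $t_1,\dots,t_m$ that she attaches to $m$ outcomes. A designer knows only that her \emph{type} $t$ lies in a set $T\subset\R^m$, and wants her to obtain the outcome $g(t)$. The function $g$ is \emph{incentive compatible} (IC) if the outcomes can be priced so that no type gains by imitating another.

Rochet \cite{Roc} characterized such functions by a condition on cycles. Crowell and Tran gave a geometric description. Each type is indifferent between best outcomes along a tropical hyperplane in the space of prices, and these hyperplanes cut that space into cells. Their main theorem \cite[Theorem 4.1]{CT} says that, for tropically generic $T$, the IC outcome functions are exactly the labels of the full-dimensional cells. For finite $T$ its substance is that weak incentives can be made strict: if $g$ is IC, then at some price every type $t$ has $g(t)$ as its only best outcome.

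The argument in \cite{CT} is brief, but it applies genericity only to pairs of types, and this is not enough (Example \ref{ex:pairs}). For finite $T$, complete proofs can be assembled from the literature in at least three ways. One can use the theorem of Develin and Sturmfels that a generic arrangement is dual to a triangulation of a product of simplices \cite[Theorem 1 and Proposition 24]{DS}. One can use shortest paths to show that a lower-dimensional set of prices forces a cycle of weight zero \cite[Lemmas 3 and 5]{JL}, and convert the cycle into a violation of genericity. Most directly, one can form the digraph of ties at a given price, show that a directed cycle would violate genericity, sort the outcomes topologically, and perturb the price along this order as in \cite[proof of Theorem 3.6]{AD}.

We give a proof that needs none of these constructions. An outcome function uses at most as many outcomes as there are types. Once the unused outcomes are priced out, the definition of genericity therefore says directly that \emph{some} type has a unique best outcome. Induction supplies a price that is strict for all other types, and a weighted average of the two prices is strict for everyone. Compared with the third route, which is the shortest we know, the digraph, the cycle argument and the ordering are all replaced by the inequality $|g(T)|\le|T|$. No outside result is invoked.

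The standing assumption in \cite{CT} is that $T$ is compact, whereas our induction is on finite $T$. This loses no case in which the statement is true. For $m=1$ it is trivial, and for $m\ge2$ it fails on \emph{every} infinite compact generic type space (Proposition \ref{prop:infinite}). We also deduce its correct form for all compact generic $T$, in which $g$ must be continuous (Theorem \ref{thm:compact}).

\subsection*{Organization}
Section \ref{sec:informal} runs the argument on three types. Section \ref{sec:overview} fixes the definitions, Section \ref{sec:main} states the theorem, and Section \ref{sec:extensions} treats infinite type spaces. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} concludes. The main proof can be read directly after Section \ref{sec:overview}.

\subsection*{Further Literature}
The cells, their labels and the notion of genericity come from \cite{DS}. The ingredients of our proof are familiar. Unused outcomes are priced out in the same way by Lin and Tran \cite[Lemma 3.1]{LT}. A small step from one point towards another is the usual way to reach the relative interior of a convex set, and is the composition operation of oriented matroids; see \cite[Section 3]{AD}. Fostel, Scarf and Todd \cite{FST} prove Afriat's theorem by removing one observation at a time, which they select by a cycle argument. In max algebra the passage from weak to strict inequalities is called strict visualization, and Sergeev, Schneider and Butkovi\v{c} \cite{SSB} treat it through Kleene stars. A recent account of full-dimensional cells for square matrices, based on shortest paths, is \cite[Section 5.2]{GJST}. We have not seen the induction below in this literature.

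\subsection*{Notation}
We write $[m]=\{1,\dots,m\}$, $e_j$ for the $j$-th unit vector, and $x_K$ for the projection of $x\in\R^m$ onto the coordinates in $K\subseteq[m]$. The remaining symbols follow \cite{CT}.

\section{An Informal Overview and Example}\label{sec:informal}

At the price $p\in\R^m$, type $t$ obtains utility $t_i-p_i$ from outcome $i$. Starting from a price that supports $g$, we want to break every tie in favor of $g$.

\begin{example}[Removing types and averaging prices]\label{ex:run}
Take the generic type space with elements
\[
a=(1,1,0),\qquad b=(0,1,1),\qquad c=(1,0,3),
\]
and let $g$ send $a,b,c$ to $1,2,3$. The price $(0,0,0)$ supports $g$. Types $a$ and $b$ are tied there, but $c$ is not, so we remove $c$. Outcome $3$ is now unused, and we raise its price. At $(0,0,1)$ type $b$ is no longer tied, so we remove it and raise the price of outcome $2$. At $(0,1,1)$ the last type $a$ is not tied.

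Now restore the types in reverse order. The midpoint of $(0,0,1)$ and $(0,1,1)$ is $(0,\frac12,1)$, where neither $a$ nor $b$ is tied. The midpoint of this price and $(0,0,0)$ is $(0,\frac14,\frac12)$, where all three types strictly prefer their assigned outcomes.
\end{example}

The general proof is the same, except that a small step takes the place of the midpoint.

\section{Mechanisms and Tropical Geometry: Definitions}\label{sec:overview}

\subsection{Mechanisms and incentive compatibility}
A \emph{type space} is a non-empty compact set $T\subset\R^m$, and an \emph{outcome function} is a map $g:T\to[m]$. We identify $g$ with its graph $\{(g(t),t):t\in T\}$.

\begin{definition}
For a price $p\in\R^m$, the pair $(g,p)$ is \emph{IC} if
\begin{equation}\tag{IC}\label{eq:ic}
t_{g(t)}-p_{g(t)}\ \ge\ t_{g(s)}-p_{g(s)}\qquad\text{for all } s,t\in T.
\end{equation}
We call $g$ IC if this holds for some $p$.
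\end{definition}

An outcome is \emph{best} for $t$ at $p$ if it maximizes $t_i-p_i$ over all $i\in[m]$. With $g$ fixed, we call $p$ \emph{strict for $t$} if $g(t)$ is the only best outcome, that is, if
\begin{equation}\label{eq:strict}
t_{g(t)}-p_{g(t)}\ >\ t_j-p_j\qquad\text{for all } j\in[m]\setminus\{g(t)\}.
\end{equation}

\subsection{Cells, covectors and genericity}
The \emph{sector} $\minH_i(-t)$ is the set of prices at which $i$ is best for $t$. A \emph{cell} of the min-plus arrangement $\minH(-T)$ is a non-empty intersection of sectors that uses at least one sector of each $t\in T$. It is \emph{full-dimensional} if it has an interior point. The \emph{covector} of a cell $\sigma$ is
\[
\cov(\sigma)=\{(i,t)\in[m]\times T:\ \sigma\subseteq\minH_i(-t)\}.
\]
For an outcome function $g$, put
\[
\sigma_g=\bigcap_{t\in T}\minH_{g(t)}(-t).
\]
A cell is the intersection of all the sectors containing it, so $\cov(\sigma)=g$ implies $\sigma=\sigma_g$.

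The \emph{max-plus convex hull} $\tconv(T)$ is the union of the cells that are bounded modulo $\R\cdot(1,\dots,1)$. As in \cite[equation (5)]{CT}, set
\begin{equation}\label{eq:lift}
\Plift(g)=\{q\in\tconv(T):\ q\in\minH_{g(t)}(-t)\text{ for all } t\in T\}.
\end{equation}

\begin{definition}\label{def:generic}
For $K\subseteq[m]$, the \emph{tropical hyperplane} with apex $y\in\R^K$ consists of the $x\in\R^K$ for which $\max_{i\in K}(x_i-y_i)$ is attained at least twice. The set $T$ is \emph{tropically generic} if, whenever $|K|\ge2$, no $|K|$ distinct types project into a common tropical hyperplane of $\R^K$.
\end{definition}

\begin{remark}
Two conventions need comment. First, the definition of genericity in \cite{CT} does not specify min or max. We use max, which matches $\tconv(T)$; Example \ref{ex:pairs} shows that the theorem would be false with min. Second, \cite{CT} also describes the set \eqref{eq:lift} in words as a single cell. We use the formula, since the set can consist of several cells when $g$ is not onto. For instance, if $T=\{(0,0,1),(0,1,0)\}$ and $g$ sends these types to $3$ and $2$, then modulo constants $\Plift(g)$ is the bent path joining them through $(0,1,1)$.
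\end{remark}

\section{Main Result}\label{sec:main}

\begin{theorem}[{Crowell and Tran \cite[Theorem 4.1]{CT}}]\label{thm:main}
Let $T\subset\R^m$ be finite and tropically generic. An outcome function $g:T\to[m]$ is IC if and only if $g=\cov(\sigma)$ for a full-dimensional cell $\sigma$ of $\minH(-T)$. This cell then satisfies $\Plift(g)=\sigma\cap\tconv(T)$.
\end{theorem}

\begin{corollary}[{cf.\ \cite[Corollary 4.2]{CT}}]\label{cor:onto}
On a finite, tropically generic type space, $g\mapsto\sigma_g$ is a bijection from the IC outcome functions to the full-dimensional cells. It matches the onto IC outcome functions with the full-dimensional cells that are bounded modulo constants.
\end{corollary}

Any proof of the theorem has to use genericity for more than two types at a time.

\begin{example}[Pairs of types do not suffice]\label{ex:pairs}
In Example \ref{ex:run}, replace $c$ by $(1,0,1)$. The price $0$ still supports $g$. Every $p\in\sigma_g$ satisfies $p_1\le p_2\le p_3\le p_1$, so $\sigma_g$ is the line $\R\cdot(1,1,1)$. Yet for each $i\ne j$ the difference $t_i-t_j$ takes the three distinct values $-1,0,1$ on $T$. Thus a lower-dimensional $\sigma_g$ need not yield two types with a common difference $t_i-t_j$, which is the step on which the proof in \cite{CT} relies.

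These three types lie on the max-plus hyperplane with apex $0$, so Theorem \ref{thm:main} does not apply. They lie on no common min-plus hyperplane: if $y_i$ is a largest coordinate of $y$, the type with $t_i=0$ attains $\min_j(t_j-y_j)$ only at $j=i$. Hence max cannot be replaced by min in Definition \ref{def:generic}.
\end{example}

\section{Extensions}\label{sec:extensions}

A compact generic type space can be infinite. An example is $\{(0,x):0\le x\le1\}\subset\R^2$. On such spaces the equivalence in Theorem \ref{thm:main} always fails.

\begin{proposition}\label{prop:infinite}
Let $m\ge2$, and let $T\subset\R^m$ be infinite, compact and tropically generic. Then some IC outcome function on $T$ is not the covector of a full-dimensional cell.
\end{proposition}

The only obstruction is discontinuity. Here $[m]$ is discrete, so continuous means locally constant. On a finite type space every outcome function is continuous.

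\begin{theorem}\label{thm:compact}
Let $T\subset\R^m$ be a compact, tropically generic type space. An outcome function $g$ is IC and continuous if and only if $g=\cov(\sigma)$ for a full-dimensional cell $\sigma$ of $\minH(-T)$. This cell then satisfies $\Plift(g)=\sigma\cap\tconv(T)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $g$ be IC. We show by induction on $|T|$ that some price is strict for every type; for $T=\emptyset$ any price will do. Let $(g,p)$ be IC and put $K=g(T)$. Prices of outcomes outside $K$ do not occur in \eqref{eq:ic}, so we may raise them until no such outcome is best for any type. Then $g(t)$ is best for every $t$. If every type had at least two best outcomes, then $2\le|K|\le|T|$ and all of $T$ would project into the tropical hyperplane with apex $p_K$, contrary to genericity. So $p$ is strict for some type $s$. The set $T\setminus\{s\}$ is generic and $g$ is IC on it, so by induction some price $q$ is strict for all $t\ne s$. For $0<\varepsilon<1$ the price
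\[
(1-\varepsilon)p+\varepsilon q
\]
is strict for all $t\ne s$, because \eqref{eq:strict} holds weakly at $p$ and strictly at $q$. For small $\varepsilon$ it is strict for $s$ too, because $p$ is. This completes the induction.

It remains to read off the statement. The prices strict for every type form a non-empty open subset of $\sigma_g$, and they lie in no sector $\minH_j(-t)$ with $j\ne g(t)$. Hence $\sigma_g$ is a full-dimensional cell with covector $g$. Conversely, if $g=\cov(\sigma)$ then $\sigma=\sigma_g$. So any $p\in\sigma$ satisfies \eqref{eq:ic}, and \eqref{eq:lift} reads $\Plift(g)=\sigma\cap\tconv(T)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:onto}]
Two sectors of the same type meet inside an ordinary hyperplane, so the covector of a full-dimensional cell is the graph of a function. The bijection now follows from Theorem \ref{thm:main}. If $g(t)=i$, then $p_i-p_j\le t_i-t_j$ on $\sigma_g$ for all $j$. Hence $\sigma_g$ is bounded modulo constants when $g$ is onto. If $j\notin g(T)$, then $\sigma_g$ contains a ray in the direction $e_j$, and is unbounded modulo constants.
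\end{proof}

\subsection{Proofs of results in Section \ref{sec:extensions}}

\begin{proof}[Proof of Proposition \ref{prop:infinite}]
By genericity for $K=\{1,2\}$, the map $t\mapsto t_2-t_1$ is injective on $T$. Its image $D$ is thus infinite and compact, and has an accumulation point $d\in D$. After exchanging outcomes $1$ and $2$ if necessary, $d$ is a limit of larger elements of $D$. Put $g(t)=1$ if $t_2-t_1\le d$, and $g(t)=2$ otherwise. Any price with $p_2-p_1=d$ satisfies \eqref{eq:ic}. Every $q\in\sigma_g$ satisfies $d\le q_2-q_1\le d'$ for all $d'\in D$ with $d'>d$, so $q_2-q_1=d$. Thus $\sigma_g$, the only cell that could have covector $g$, is not full-dimensional.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}]
For $m=1$ there is one outcome function and one cell, and the claim is trivial. For $m\ge2$ put
\[
\delta(t,p)=t_{g(t)}-p_{g(t)}-\max_{j\ne g(t)}(t_j-p_j).
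\]
Then $p\in\sigma_g$ if and only if $\delta(\cdot,p)\ge0$ on $T$, and $p$ is strict for $t$ if and only if $\delta(t,p)>0$. Moreover,
\begin{equation}\label{eq:lip}
|\delta(t,p)-\delta(t,p')|\le 2\|p-p'\|_\infty .
\end{equation}

Suppose $g=\cov(\sigma)$ with $\sigma$ full-dimensional. As before $\sigma=\sigma_g$, so $g$ is IC and $\Plift(g)=\sigma\cap\tconv(T)$. Choose $p$ and $\eta>0$ with $p-\eta e_j\in\sigma_g$ for all $j$. If $g(t)=i\ne j=g(s)$, then
\[
t_i-p_i\ge t_j-p_j+\eta\qquad\text{and}\qquad s_j-p_j\ge s_i-p_i+\eta .
\]
Adding these gives $\|t-s\|_\infty\ge\eta$. So $g$ is locally constant.

Conversely, let $g$ be IC and continuous, so that $\delta$ is continuous in $t$. Since $T$ is bounded, pricing out the unused outcomes gives some $p\in\sigma_g$. The set $U=\{t\in T:\delta(t,p)=0\}$ lies on the tropical hyperplane with apex $p$, so $|U|<m$ by genericity. The induction in the proof of Theorem \ref{thm:main}, applied to $U$, gives a price $q$ that is strict for every type in $U$. The set $C=\{t\in T:\delta(t,q)\le0\}$ is compact and disjoint from $U$, so $\delta(\cdot,p)$ has a positive lower bound on $C$.

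For small $\varepsilon>0$, the price $p'=(1-\varepsilon)p+\varepsilon q$ is therefore strict on $C$, by \eqref{eq:lip}. It is strict on $T\setminus C$ because there \eqref{eq:strict} holds weakly at $p$ and strictly at $q$. By compactness $\delta(\cdot,p')$ has a positive minimum on $T$, so \eqref{eq:lip} shows that $p'$ is an interior point of $\sigma_g$. Since $p'$ is strict for every type, $\cov(\sigma_g)=g$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
On a finite generic type space, the correspondence of Crowell and Tran rests on two facts. Genericity leaves at least one type without a tie, and averaging a weak inequality with a strict one gives a strict one. Induction then proves Theorem \ref{thm:main}. One further average extends it to continuous outcome functions on compact generic type spaces (Theorem \ref{thm:compact}), and Proposition \ref{prop:infinite} shows that continuity cannot be omitted there.

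\end{document}
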